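\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TD}{\mathrm{MSTDE}^{*}_{\Delta t}}
\newcommand{\BV}{\mathrm{MSBVE}_{\Delta t}}

\title{\bf A Short Proof of the Robustness of the Bipower Variation Error under Diffusion Models with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time reinforcement learning often has to fit a value function to data that contain jumps. Jiang, Kim, Quintos and Wang introduced the Mean-Square Bipower Variation Error (MSBVE) for this purpose. Their main theorem says that a limit of MSBVE minimizers minimizes the expected continuous quadratic variation of the fitted value process. In this paper, we give a short, self-contained proof. After the diffusion increments next to each jump are deleted, the error splits exactly into a diffusion term and a jump term. The It\^o isometry and dominated convergence then suffice, and no limit theorem for bipower variation is needed. The original proof treats the jump times as separated on a sufficiently fine deterministic grid. We need only a weaker property, which Poisson processes also have, and we show by a counterexample that the theorem is false if the number of jumps is merely finite.
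\end{abstract}

\section{Introduction}

Reinforcement learning (RL) evaluates a policy through its value function, the expected reward still to be collected from a given state. In continuous time, one observes the state on a grid and fits a parametric value function by minimizing an error built from its increments. A basic question is what such a procedure learns as the grid is refined.

For continuous dynamics the answer is known. \citet{Doya} formulated temporal-difference learning for deterministic systems in continuous time. \citet{JZ} showed that, for diffusions, the Mean-Square Temporal Difference Error (MSTDE) selects in the limit a value process of least expected quadratic variation.

When the data jump, the squared jumps enter this limit too. \citet{JKQW} remove them by multiplying adjacent absolute increments instead of squaring each one. Their main result, Theorem 2, identifies the limit of the minimizers of the resulting Mean-Square Bipower Variation Error (MSBVE). Their proof, the only one we know, has four parts. It quotes the law of large numbers for bipower variation. It passes to expectations by a fourth-moment bound based on the Burkholder--Davis--Gundy inequality. It estimates products of jump and diffusion increments by a chain of H\"older inequalities. Finally, it appeals to a lemma on minimizers of locally uniformly convergent functions.

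In this paper, we prove the theorem without these four ingredients. The expected bipower sum is Lipschitz on bounded sets for the mean-square norm of the increments. We may therefore replace the volatility by a step process, for which the expectation is explicit. We may also delete the diffusion increments next to the jumps, after which no product of a jump and a diffusion increment remains. Since deleting increments can only decrease the error, the jumps need to be controlled only at one fixed parameter at a time. The same argument gives Theorem 1 of \citet{JKQW}, on the MSTDE.

One point in the statement needs care. \citet{JKQW} open their proof by reading their Assumption 1(v) to mean that, for a fixed small mesh, two adjacent grid intervals contain at most one jump, and they take expectations at that mesh. The printed assumption gives this only for a mesh that depends on the path. We prove the theorem in full under their reading, and indeed under a weaker condition that admits Poisson jumps. We also show that the theorem is false under the printed wording alone, so some such condition is unavoidable. Their proof further uses fourth moments of the drift and volatility of the value process, and an $O(\Delta t)$ bound on jump probabilities. We need neither.

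Several of our ideas come from high-frequency econometrics. Bipower variation is due to \citet{BNS}. Its law of large numbers for continuous It\^o semimartingales was proved by \citet{BGJPS}, who freeze the volatility and compare with conditionally Gaussian increments, as we do. \citet{BNSW} study its robustness to jumps, and the observation that finitely many jumps are eventually non-adjacent belongs to this line of work. Separating the intervals that contain jumps from the others is also standard; see, for example, \citet{CP}. \citet{CPR} discuss the upward bias that jumps cause on a finite grid. These consistency results concern convergence in probability for a single process. Here the criterion is an expectation and the parameter moves with the grid, and the simplification comes from working with expectations throughout. Our final comparison of minimizers is the usual one in $\Gamma$-convergence \citep{DM}.

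Section \ref{sec2} states the model and the assumptions. Section \ref{sec3} presents the two convergence theorems and the counterexample, and Section \ref{sec4} concludes. Appendix \ref{app} contains the proofs.

\section{Model Setup}\label{sec2}

Fix a horizon $T<\infty$ and a filtered probability space satisfying the usual conditions. Under a fixed policy, the observed state $X_t\in\mathbb{R}^d$ solves
\begin{equation}\label{sde}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t+L(t,X_{t-})\,dN_t .
\end{equation}
Here $W$ is an $m$-dimensional $\F_t$-Brownian motion and $N$ is an adapted, possibly multivariate, counting process independent of $W$. Let $\tau_1<\tau_2<\cdots$ be the jump times of $N$ in $(0,T]$, let $\nu$ be their number, and put $\tau_j=\infty$ for $j>\nu$. The grid is $t_i=i\Delta t$ with $\Delta t=T/n$. We write $I_i=(t_{i-1},t_i]$ and, for any process $Y$, $\Delta_iY=Y_{t_i}-Y_{t_{i-1}}$, where $1\le i\le n$.

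The running and terminal rewards are $r$ and $h$. The value function is fitted within a real-valued family $J^\theta(t,x)$, $\theta\in\Theta\subset\mathbb{R}^l$. With $\mathcal{L}=\partial_t+b\cdot\partial_x+\frac12\operatorname{tr}(\sigma\sigma^\dagger\partial_x^2)$ and $\dagger$ for transposition, set
\[
Y^\theta_t=J^\theta(t,X_t),\qquad a^\theta_t=\mathcal{L}J^\theta(t,X_{t-}),\qquad
Z^\theta_t=\partial_xJ^\theta(t,X_{t-})^\dagger\sigma(t,X_{t-}).
\]
For a process $\kappa$, let $\|\kappa\|_{L^2}^2=E\int_0^T|\kappa_t|^2dt$. The first three assumptions are those of \citet{JKQW}.

\begin{assumption}\label{a1}
(i) The functions $b,\sigma,L,r,h$ are continuous. Uniformly in $t$, (ii) $b,\sigma$ are Lipschitz in $x$, (iii) $b,\sigma$ grow at most linearly in $x$, and (iv) $r,h,L$ grow at most polynomially in $x$. (v) Almost surely $\nu<\infty$, and the probability that a grid interval contains exactly one jump vanishes as $\Delta t\to0$.
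\end{assumption}

\begin{assumption}\label{a2}
The equation $\mathcal{L}J+r=0$ with $J(T,\cdot)=h$ has a $C^{1,2}$ solution of polynomial growth.
\end{assumption}

From these two assumptions we use only that \eqref{sde} has a solution and that $\nu<\infty$. We do not use the independence of $N$ and $W$.

\begin{assumption}\label{a3}
The map $(t,x,\theta)\mapsto J^\theta(t,x)$ is smooth. The quantities $\|a^\theta\|_{L^2}$, $\|Z^\theta\|_{L^2}$ and, for each $t\in[0,T]$, $E|Y^\theta_t|^2$ are finite and continuous in $\theta\in\Theta$.
\end{assumption}

The original proof takes Assumption \ref{a1}(v) to include the following property:
\begin{equation}\label{sep}
\text{for a small deterministic $\Delta t$, a.s.\ each $[t_{i-1},t_{i+1}]$ contains at most one jump.}
\end{equation}
We replace \eqref{sep} by a weaker condition.

\begin{assumption}\label{a4}
There are constants $\delta,q>0$ such that, for every $j\ge1$,
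\[
P(\tau_{j+1}>\tau_j+\delta\mid\F_{\tau_j})\ge q\quad\text{a.s.\ on }\{\tau_j\le T\}.
\]
\end{assumption}

Property \eqref{sep} implies Assumption \ref{a4} with $\delta=\Delta t$ and $q=1$, since two times at distance at most $\Delta t$ lie in a common interval $[t_{i-1},t_{i+1}]$. Assumption \ref{a4} also holds if the jump times have an $\F_t$-intensity bounded by a constant $\lambda$, because the displayed probability is then at least $1-\lambda\delta$. This covers Poisson processes, for which \eqref{sep} fails.

\section{Theoretical Analysis of Algorithms}\label{sec3}

\subsection{Stochastic Setting with Jump Noise}

The two errors are
\[
\TD(\theta)=E\sum_{i=1}^{n}|\Delta_iY^\theta|^2,\qquad
\BV(\theta)=E\sum_{i=1}^{n-1}|\Delta_iY^\theta|\,|\Delta_{i+1}Y^\theta| .
\]
Their limits involve
\[
Q(\theta)=E\int_0^T|Z^\theta_t|^2dt,\qquad
\Gamma^\theta=\sum_{j=1}^{\nu}\big(Y^\theta_{\tau_j}-Y^\theta_{\tau_j-}\big)^2 .
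\]
We number the two theorems as in \citet{JKQW}.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a4} hold. If $\theta_n$ minimizes $\TD$ over $\Theta$ and $\theta_n\to\theta^\star\in\Theta$ as $\Delta t=T/n\to0$, then $\theta^\star$ minimizes $Q(\theta)+E\Gamma^\theta$ over $\Theta$.
\end{theorem}

The main theorem says that the bipower error removes the term $E\Gamma^\theta$.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a4} hold. If $\theta_n$ minimizes $\BV$ over $\Theta$ and $\theta_n\to\theta^\star\in\Theta$ as $\Delta t=T/n\to0$, then
\[
\theta^\star\in\arg\min_{\theta\in\Theta}E\int_0^T\big|\partial_xJ^\theta(t,X_{t-})^\dagger\sigma(t,X_{t-})\big|^2dt .
\]
\end{theorem}

Assumption \ref{a4} serves only to produce an integrable bound, free of $n$, on the sum of the squared increments of the jump part of $Y^\theta$. The variable $\big(\sum_{j\le\nu}|Y^\theta_{\tau_j}-Y^\theta_{\tau_j-}|\big)^2$ always bounds that sum. Hence both theorems also hold without Assumption \ref{a4} if this variable is integrable for each $\theta$.

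\subsection{Bias Analysis}

On each path, the grid eventually separates the jumps. At any given mesh, however, rare paths with unresolved clusters of jumps can dominate the expectation. The resulting bias need not vanish.

\begin{theorem}\label{t3}
There is a model satisfying Assumptions \ref{a1}--\ref{a3}, with $E\nu<\infty$ and $\max_iP(I_i\text{ contains a jump})=O(\Delta t)$, in which
\[
\Theta=[0,1],\qquad Q(\theta)=(1-\theta)^2,\qquad E\Gamma^\theta=\theta^2E\nu,
\]
and the minimizers of both $\TD$ and $\BV$ exist and converge to $0$.
\end{theorem}

Neither limiting objective is minimized at $0$. In fact, the MSBVE minimizers converge to the maximizer of $Q$. Thus Assumption \ref{a4} cannot simply be dropped from either theorem.

\section{Conclusion}\label{sec4}

The robustness of the MSBVE follows from the continuity of the expected bipower sum in mean square and from its additivity over sequences with non-adjacent supports. Second moments of the value process suffice when each jump is followed by a pause of fixed length with conditional probability bounded below. If neither the clustering nor the total size of the jumps is controlled, the conclusion can fail. It would be interesting to know whether a thresholded error, in the spirit of \citet{CPR}, is consistent under Assumptions \ref{a1}--\ref{a3} alone.

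\appendix
\section{Proofs}\label{app}

From stochastic calculus we use It\^o's formula, the It\^o isometry, and the density statement by which the It\^o integral is defined \citep[Section 3.2]{KS}. The last says that every progressively measurable process of finite $L^2$ norm is an $L^2$ limit of step processes
\begin{equation}\label{step}
\zeta_t=\sum_{j=1}^p\xi_j\one_{[s_{j-1},s_j)}(t),\qquad 0=s_0<\dots<s_p=T,
\end{equation}
with deterministic $s_j$ and bounded $\F_{s_{j-1}}$-measurable $\xi_j$.

For a square-integrable random vector $v=(v_1,\dots,v_n)$, define
\[
\|v\|^2=E\sum_{i=1}^nv_i^2,\qquad B(v)=E\sum_{i=1}^{n-1}|v_iv_{i+1}| .
\]

\begin{lemma}\label{lip}
$|B(v)-B(w)|\le\|v-w\|\,(\|v\|+\|w\|)$.
\end{lemma}

\begin{proof}
We have $|v_iv_{i+1}-w_iw_{i+1}|\le|v_i-w_i||v_{i+1}|+|w_i||v_{i+1}-w_{i+1}|$. Sum over $i$, take expectations and apply the Cauchy--Schwarz inequality.
\end{proof}

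We now decompose the increments $y^\theta_i=\Delta_iY^\theta$, suppressing $n$ from the notation. Let $K^\theta_t=\sum_{\tau_j\le t}(Y^\theta_{\tau_j}-Y^\theta_{\tau_j-})$. It\^o's formula gives
\begin{equation}\label{ito}
Y^\theta_t=Y^\theta_0+\int_0^ta^\theta_s\,ds+\int_0^tZ^\theta_s\,dW_s+K^\theta_t .
\end{equation}
So $y^\theta=c^\theta+k^\theta$, where $c_i^\theta=\int_{I_i}a^\theta_s\,ds+\int_{I_i}Z^\theta_s\,dW_s$ and $k_i^\theta=\Delta_iK^\theta$.

Let $S$ be the random set of indices $i$ such that $I_i$ or an adjacent interval contains a jump time. Since $|S|/n\le\min(1,3\nu/n)$, bounded convergence gives $E|S|/n\to0$. Write $v\one_S$ for the vector with entries $v_i\one_{\{i\in S\}}$, and put
\[
u^\theta=c^\theta\one_{S^c},\qquad e^\theta=c^\theta\one_S,\qquad\text{so that}\qquad y^\theta=u^\theta+k^\theta+e^\theta .
\]
If $k^\theta_i\ne0$, then $u^\theta$ vanishes at $i$ and at its neighbours. Also $u^\theta=y^\theta\one_{S^c}$. Hence
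\begin{equation}\label{split}
\|u^\theta+k^\theta\|^2=\|u^\theta\|^2+\|k^\theta\|^2,\quad
B(u^\theta+k^\theta)=B(u^\theta)+B(k^\theta),\quad
B(u^\theta)\le B(y^\theta).
\end{equation}
The next two lemmas treat the diffusion part and the jump part.

\begin{lemma}\label{diff}
If $\theta_n\to\theta$ in $\Theta$, then $\|e^{\theta_n}\|\to0$, $\|u^{\theta_n}\|^2\to Q(\theta)$ and $B(u^{\theta_n})\to\frac2\pi Q(\theta)$.
\end{lemma}

\begin{proof}
By Assumption \ref{a3}, $Z^{\theta_n}\to Z^\theta$ pointwise and the $L^2$ norms converge. Fatou's lemma, applied to $2|Z^{\theta_n}|^2+2|Z^\theta|^2-|Z^{\theta_n}-Z^\theta|^2\ge0$, gives $\|Z^{\theta_n}-Z^\theta\|_{L^2}\to0$.

Fix $\varepsilon>0$. Choose $\zeta$ as in \eqref{step} with $\|Z^\theta-\zeta\|_{L^2}\le\varepsilon$, and let $R$ be a constant bounding $|\zeta|$. Put $\zeta^n_t=\zeta_{t_{i-1}}$ for $t\in I_i$, and $w_i=\zeta_{t_{i-1}}\Delta_iW$. Call $i$ exceptional if $I_i$ contains one of $s_1,\dots,s_p$. There are at most $p$ exceptional indices, and $n$ is one of them. For any other $i$, the process $\zeta$ is constant in time on $[t_{i-1},t_i]$. Thus $\zeta^n\to\zeta$ in $L^2$.

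For non-exceptional $i$, the variables $w_i$ and $w_{i+1}$ are, given $\F_{t_{i-1}}$, independent centered normals of equal variance. Hence $E|w_iw_{i+1}|=\frac2\pi Ew_i^2$. An exceptional index contributes at most $R^2\Delta t$ to $B(w)$ and to $\|w\|^2$. Therefore
\begin{equation}\label{gauss}
\|w\|=\|\zeta^n\|_{L^2}\to\|\zeta\|_{L^2},\qquad B(w)\to\tfrac2\pi\|\zeta\|_{L^2}^2 .
\end{equation}
The Cauchy--Schwarz inequality, the Gaussian bound $Ew_i^4\le3R^4(\Delta t)^2$ and the It\^o isometry give
\begin{gather*}
\|w\one_S\|^4\le E|S|\cdot E\sum_{i=1}^nw_i^4\le3R^4T^2\,\frac{E|S|}{n}\to0,\\
\|c^{\theta_n}-w\|\le\sqrt{\Delta t}\,\|a^{\theta_n}\|_{L^2}+\|Z^{\theta_n}-\zeta^n\|_{L^2}\to\|Z^\theta-\zeta\|_{L^2}\le\varepsilon .
\end{gather*}
Both $\|e^{\theta_n}\|$ and $\|u^{\theta_n}-w\|$ are at most $\|c^{\theta_n}-w\|+\|w\one_S\|$, so both have upper limit at most $\varepsilon$. By \eqref{gauss} and Lemma \ref{lip},
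\[
\limsup_n\big|\|u^{\theta_n}\|-\|\zeta\|_{L^2}\big|\le\varepsilon,\qquad
\limsup_n\big|B(u^{\theta_n})-\tfrac2\pi\|\zeta\|_{L^2}^2\big|\le\varepsilon\,(2\|\zeta\|_{L^2}+\varepsilon).
\]
Let $\varepsilon\to0$, so that $\|\zeta\|_{L^2}^2\to Q(\theta)$.
\end{proof}

\begin{lemma}\label{jump}
For each $\theta\in\Theta$, the variable $G=\sum_{j=1}^\nu|K^\theta_{\tau_j}|^2$ is integrable, and $\sum_{i=1}^n|k_i^\theta|^2\le4G$ for every $n$.
\end{lemma}

\begin{proof}
Drop the superscript and put $\tau_0=0$, so that $K_{\tau_0}=0$. If $I_i$ contains no jump time, then $k_i=0$. If its jump times are $\tau_{\alpha+1},\dots,\tau_\beta$, then $k_i^2\le2K_{\tau_\alpha}^2+2K_{\tau_\beta}^2$. Each index occurs at most once as $\alpha$ and at most once as $\beta$. This proves the inequality.

Take a finite set $D\subset[0,T]$ that meets $[t,t+\delta]$ for every $t\in[0,T]$. If $\tau_j\le T$ and $\tau_{j+1}>\tau_j+\delta$, then $[\tau_j,\tau_{j+1})$ contains some $s\in D$, and $K_s=K_{\tau_j}$. These intervals are disjoint. Conditioning the $j$th term on $\F_{\tau_j}$ and using Assumption \ref{a4}, we get
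\[
q\,EG\le E\sum_{j=1}^\nu K_{\tau_j}^2\one_{\{\tau_{j+1}>\tau_j+\delta\}}\le\sum_{s\in D}EK_s^2 .
\]
The last sum is finite, since every other term in \eqref{ito} is square integrable by Assumption \ref{a3}.
\end{proof}

We can now prove the two convergence theorems. Neither proof depends on the other.

\begin{proof}[Proof of Theorem \ref{t1}]
Along any convergent sequence of parameters, \eqref{split} and Lemma \ref{diff} give $\|y\|=(\|u\|^2+\|k\|^2)^{1/2}+o(1)$. Fix $\theta\in\Theta$. On almost every path, each $I_i$ contains at most one jump time once $n$ is large. Hence $\sum_i|k_i^{\theta}|^2\to\Gamma^\theta$ and, by continuity of $J^\theta$ in $\theta$, $\sum_i|k_i^{\theta_n}|^2\to\Gamma^{\theta^\star}$ almost surely. Fatou's lemma, the minimality of $\theta_n$, and dominated convergence (Lemma \ref{jump}) give in turn
\[
Q(\theta^\star)+E\Gamma^{\theta^\star}\le\liminf_n\|y^{\theta_n}\|^2\le\lim_n\|y^\theta\|^2=Q(\theta)+E\Gamma^\theta . \qedhere
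\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Fix $\theta\in\Theta$. On almost every path, no two adjacent intervals both contain a jump time once $n$ is large, and then $\sum_i|k^\theta_ik^\theta_{i+1}|=0$. This sum is always at most $\sum_i|k_i^\theta|^2\le4G$. By Lemma \ref{jump} and dominated convergence, $B(k^\theta)\to0$ and $\|k^\theta\|$ is bounded. By Lemma \ref{diff}, $\|u^\theta\|$ is bounded and $\|e^\theta\|\to0$. Lemma \ref{lip} and \eqref{split} therefore yield
\[
B(y^\theta)=B(u^\theta+k^\theta)+o(1)=B(u^\theta)+B(k^\theta)+o(1)\to\tfrac2\pi Q(\theta).
\]
By \eqref{split} and the minimality of $\theta_n$,
\[
B(u^{\theta_n})\le B(y^{\theta_n})\le B(y^\theta).
\]
The left side tends to $\frac2\pi Q(\theta^\star)$ by Lemma \ref{diff}. Hence $Q(\theta^\star)\le Q(\theta)$.
\end{proof}

It remains to construct the counterexample.

\begin{proof}[Proof of Theorem \ref{t3}]
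Let $T=1$. Take a scalar Brownian motion $W$, a uniform variable $U$ on $(0,1)$, and an integer-valued variable $H$ with $P(H=j)=\gamma j^{-5/2}$ for $j\ge1$, all independent. Here $\gamma$ is the normalizing constant, and $EH<\infty$. Let $\F_t$ be the augmentation of $\sigma(U,H,W_s:s\le t)$.

Let $N=(N^+,N^-)$, where $N^+$ jumps at the times $U+j/H^2$ and $N^-$ at the times $U+2/H+j/H^2$, for $1\le j\le H$. Then $V=N^+-N^-$ satisfies
\begin{equation}\label{spike}
0\le V\le H,\qquad V=0\text{ outside }(U,U+3/H),\qquad V=H\text{ on }[U+1/H,U+2/H].
\end{equation}
Set $X=(W,V)$, $r=h=0$, and $J^\theta(t,x)=(1-\theta)x_1+\theta x_2$ for $\theta\in[0,1]$.

The process $X$ solves \eqref{sde} with constant coefficients. Given $H$, each of the $2H$ jump times has a density bounded by $1$. So the expected number of jumps in $I_i$ is at most $2\Delta t\,EH$, and Assumption \ref{a1} holds with the claimed rate. Assumption \ref{a2} holds with $J=0$. By \eqref{spike}, $EV_t^2\le E[H^2\cdot3/H]<\infty$. Since $a^\theta=0$ and $Z^\theta=1-\theta$, Assumption \ref{a3} holds, $Q(\theta)=(1-\theta)^2$ and $\Gamma^\theta=\theta^2\nu$.

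Let $1\le i\le n-1$ and suppose $H\ge2n$. Then $[t_i-2/H,t_i-1/H]\subset[t_{i-1},t_i]$, and $U$ falls in the smaller interval with conditional probability $1/H$. When it does, \eqref{spike} gives $V_{t_i}=H$ and $V_{t_{i-1}}=V_{t_{i+1}}=0$. Consequently
\[
\beta_n:=E\sum_{i=1}^{n-1}|\Delta_iV||\Delta_{i+1}V|\ge(n-1)E\big[H\one_{\{H\ge2n\}}\big]\ge\frac{2\gamma(n-1)}{\sqrt{2n}}\to\infty .
\]
Given $(U,H)$, the increments $y_i^\theta$ are independent with means $\theta\Delta_iV$. Conditional Jensen's inequality and Lemma \ref{lip} with $w=0$ show that
\[
\theta^2\beta_n\le\BV(\theta)\le\TD(\theta).
\]
Both errors are continuous on $[0,1]$, because $y^\theta$ is affine in $\theta$ and Lemma \ref{lip} applies. Both are at most $\TD(0)=1$ at $\theta=0$. So each has a minimizer, and every minimizer $\theta_n$ satisfies $\theta_n^2\le1/\beta_n\to0$.
\end{proof}

\end{document}
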